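\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{assu}{Assumption}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\title{Screening Workers with Concealable Status:\\ Optimal Contracts without Likelihood-Ratio Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employer screens workers on a private cost type, and members of a subsidized group can either prove or conceal their status. \citet{huang} describes the optimal contracts when the two cost distributions are regular and ordered by likelihood ratio. This paper gives an explicit formula that needs no ordering and no shape restriction on the subsidized group's density. Under a curvature condition on the cost, the formula gives the unique optimal menu whenever the schedule it assigns to the unsubsidized group is monotone. That is guaranteed, for instance, if this group has a nonincreasing density and marginal cost is convex in the type. The formula shows that Huang's single-cutoff structure can fail under his stated hypotheses, and it gives cost conditions that restore it. Where the formula applies, a larger subsidy never hurts unsubsidized workers but can hurt subsidized ones. We also allow any finite number of groups with positive continuous densities and partially ordered evidence. If subsidies respect that order, the costliest workers earn no rent. If subsidies are equal and evidence is stochastically decreasing in cost, a group-blind menu is optimal.
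\end{abstract}

\section{Introduction}

Hiring subsidies such as the Work Opportunity Tax Credit (WOTC) are tied to a status that a worker can document but need not disclose. An employer who designs separate contracts for eligible workers must therefore make those contracts at least as attractive as the ones open to everybody. This paper asks what the optimal contracts look like when nothing is assumed about which group is cheaper to employ.

We use the model of \citet{huang}. An agent has a private cost type and belongs to a trait group or a non-trait group. The principal receives a tax credit on wages paid to trait agents, and trait agents can pass as non-trait agents. Huang's main theorem treats two cases. If trait agents have higher costs in the likelihood-ratio order (MLRP), the groups are separated. If they have lower costs (reverse MLRP), the groups are separated below a cutoff type and pooled above it. The theorem also assumes monotone reverse hazard rates and a monotone difference between their reciprocals. Many natural pairs of distributions are left out. For example, a trait group that is overrepresented among both the cheapest and the costliest workers satisfies neither ordering.

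The first main result (Theorem~\ref{thm:main}) is a formula for the optimal menu that requires no ordering. It holds for any positive continuous trait density, so it allows trait agents to be bunched, and it allows exclusion. It has two requirements. One is a curvature condition on the cost, which says that Huang's first-order conditions have at most one solution whatever the distributions. The other is that the non-trait schedule produced by the formula be monotone. When marginal cost is convex in the type, a condition on the non-trait density and the group shares guarantees this for every trait distribution and every credit. All nonincreasing densities satisfy that condition.

The formula also delimits Huang's cutoff structure. When it applies and all non-trait agents are hired, the structure obtains if and only if an explicit function of the primitives is monotone (Corollary~\ref{cor:test}). The second part of Huang's theorem is false for general costs (Example~\ref{ex:counter}). Under our curvature condition and two conditions on the cross derivative of the cost, both parts are correct and are special cases of our formula (Corollary~\ref{cor:huang}).

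The second main result (Theorem~\ref{thm:many}) allows finitely many groups whose evidence is partially ordered, with credits that respect the order. It imposes no hazard-rate regularity on any group. The costliest agents never earn a rent, which Huang derives only under his two orderings. The theorem also extends his conditions for full separation and, when credits are equal, for a group-blind menu. The second condition is necessary as well as sufficient when the group-blind schedule is positive and smooth with negative slope. With two groups it is reverse MLRP.

Section~\ref{sec:policy} turns to incidence. Wherever the formula applies, raising the credit weakly benefits every non-trait agent. Trait agents, in contrast, can lose.

The method is to construct the multiplier on the disclosure constraint directly. For each number $k$ we solve two separate screening problems, in which a mass $k$ of low-cost agents has been moved from the trait group to the non-trait group. We then record the type who is most tempted to conceal his status. As $k$ varies, these types trace out the inverse of the multiplier.

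\subsection*{Related Literature}

The underlying screening problem is that of \citet{mussa} and \citet{maskin}. For a trait agent, the non-trait menu acts as a type-dependent outside option. \citet{jullien} characterizes optimal contracts with such options through a monotone multiplier, and our curvature condition is a version of his. \citet{kang} obtain explicit solutions with bunching, for monotone welfare weights, by guessing and verifying the multiplier. \citet{augiasuhe} study linear objectives through extreme points. The outside option in these papers is exogenous, whereas here the principal designs it.

Two of our tools are borrowed. Bunching \citep{myerson,toikka} can be handled by choosing a marginal type for each unit of output, as in \citet{goldman} and \citet{noldeke}. \citet{augias} shows that this works for any given multiplier under Jullien's condition, and Lemma~\ref{lem:x} is of that kind. Building a monotone function one level set at a time is the classical approach to isotonic regression \citep{robertson}. What we add is the formula for the multiplier, and the proof that schedules ironed separately for each constant multiplier combine into a global optimum.

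Among papers on screening with evidence, \citet{huang} is the closest. \citet{sher} and \citet{vaidya} study the sale of a single good, where the objective is linear. One-way constraints between classes of buyers also appear, again with linear objectives, in \citet{fiat} and \citet{devanur}. Our sufficient condition for a group-blind menu adapts the argument of \citet{yang}, which combines a monotone coupling of types with the sufficiency of downward incentive constraints; see also \citet{haghpanah}. \citet{hu} find that subsidies can hurt their recipients in a different setting, strategic classification.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:optimal} states the results. Section~\ref{sec:quad} specializes them to a quadratic cost, Section~\ref{sec:policy} discusses policy, and Section~\ref{sec:conc} concludes. Appendix~\ref{app} contains the proofs.

\section{Two-Dimensional Screening Model}\label{sec:model}

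An agent (he) has a cost type $\theta\in[0,1]$ and a group $j\in\{N,T\}$. Group $j$ has share $\pi_j>0$ and cost distribution $F^j$, whose density $f^j$ is continuous and positive on $(0,1)$. A contract $(w,q)\in\mathbb R_+^2$ gives the agent $w-C(q,\theta)$. It gives the principal (she) $Pq-(1-\tau_j)w$, where $P>0$, $\tau_N=0$ and $\tau_T=\tau\in[0,1)$. We write
\[
p_j=\frac{P}{1-\tau_j},\qquad a_j=\pi_j(1-\tau_j),\qquad G_j=a_jF^j,\qquad g_j=a_jf^j .
\]
Thus $p_j$ is the effective price of output and $G_j$ is a tax-adjusted mass of agents.

The cost $C$ is twice continuously differentiable, with $C(0,\theta)=0$, $C_q\ge0$, $C_{qq}>0$ and $C_{q\theta}>0$. For large $q$, $C_q(q,0)$ exceeds every effective price. The efficient quantity $e_j(\theta)$, which maximizes $p_jq-C(q,\theta)$ over $q\geq0$, is therefore bounded, continuous and nonincreasing.

\subsection{Timeline}

The agent learns $(\theta,j)$, the principal posts a menu for each group, and the agent takes a contract or leaves with payoff zero. Only a trait agent can take a contract from the trait menu. As in \citet{huang}, contracts are deterministic and we work with direct menus $(w^j(\theta),q^j(\theta))$.

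\subsection{Agent's Problem}

Let $U^j(\theta)=w^j(\theta)-C(q^j(\theta),\theta)$ be the rent of type $(\theta,j)$.

\begin{defn}
A menu is \emph{feasible} if $U^j(\theta)\ge0$ and $U^j(\theta)\ge w^i(\theta')-C(q^i(\theta'),\theta)$ for all $\theta,\theta'$, whenever $i=j$ or $(i,j)=(N,T)$.
\end{defn}

\subsection{Principal's Objective}

Over feasible menus, the principal maximizes
\[
\Pi=\sum_j\int_0^1\big[p_jq^j(\theta)-w^j(\theta)\big]g_j(\theta)\,d\theta .
\]

\section{Optimal Contracts}\label{sec:optimal}

\subsection{The Agent's Problem}

We use the standard description of the constraints.

\begin{lemma}[{\citealp[Lemmas 1--3]{huang}}]\label{lem:ic}
A menu is feasible if and only if each $q^j$ is nonincreasing,
$U^j(\theta)=U^j(1)+\int_\theta^1C_\theta(q^j(s),s)\,ds$, $U^N(1)\ge0$, and $U^T\ge U^N$ on $[0,1]$.
\end{lemma}

A feasible menu is thus determined by its quantities and the numbers $U^j(1)$.

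\subsection{The Principal's Problem}

Define
\[
\sigma_j(q,\theta)=\frac{p_j-C_q(q,\theta)}{C_{q\theta}(q,\theta)},\qquad
D=\frac{F^T}{f^T}-\frac{F^N}{f^N},\qquad \delta=p_T-P .
\]
Huang's \emph{separating equations} are $\sigma_j(q,\theta)=F^j(\theta)/f^j(\theta)$, and his \emph{pooling equation} is
\begin{equation}\label{eq:pool}
P(\pi_Tf^T+\pi_Nf^N)=(g_T+g_N)\,C_q(q,\theta)+(G_T+G_N)\,C_{q\theta}(q,\theta).
\end{equation}
His Theorem 1 assumes monotone reverse hazard rates and a nondecreasing $D$. It asserts that the separating equations give the optimum if $f^T/f^N$ is nondecreasing (MLRP). If $f^T/f^N$ is nonincreasing (reverse MLRP), it asserts that they apply below a cutoff and that \eqref{eq:pool} applies above it. In both cases it asserts that $U^T(1)=0$.

\begin{assu}\label{as:curv}
For each $j$ and $\theta$, the function $q\mapsto\sigma_j(q,\theta)$ is strictly decreasing where it is positive.
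\end{assu}

Equivalently, each separating equation has at most one solution whatever the positive value of $F^j/f^j$. The assumption holds if $C_{qq\theta}\ge0$. If it holds at one price, it holds at every lower price $p$, because $(p-C_q)/(p_j-C_q)$ is decreasing in $q$. We maintain it throughout this subsection.

\paragraph{Auxiliary schedules.} Fix $\theta\in(0,1)$ and $k\in[0,a_T]$. Add a mass $k$ of lowest-cost agents to the non-trait group, and let $y(\theta,k)$ be the quantity $q$ that solves
\begin{equation}\label{eq:y}
\sigma_N(q,\theta)=\frac{G_N(\theta)+k}{g_N(\theta)},
\end{equation}
with $y=0$ if there is no solution. The function $y$ is continuous, at most $e_N$, and nonincreasing in $k$, strictly so where it is positive.

Next remove the cheapest mass $k$ from the trait group, that is, the types below $\ell(k)=G_T^{-1}(k)$. If $t$ is the costliest type who supplies the $q$th unit, the profit on that unit is
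\[
R(q,t,k)=\big[p_T-C_q(q,t)\big]\big[G_T(t)-k\big].
\]
Let $A(q,k)$ be the set of maximizers of $R(q,\cdot,k)$ on $[\ell(k),1]$. With $\sup\emptyset=0$, put
\begin{equation}\label{eq:x}
x(\theta,k)=\begin{cases}\sup\{q\ge0:\max A(q,k)\ge\theta\}&\text{if }\theta>\ell(k),\\ e_T(\theta)&\text{if }\theta\le\ell(k).\end{cases}
\end{equation}

\begin{lemma}\label{lem:x}
\begin{enumerate}
\item If $k<k'$, then $\max A(q,k)\le\min A(q,k')$.
\item Let $\ell(k)<\theta<1$. Then $x(\theta,k)>q$ if and only if $\min A(q,k)>\theta$. For $q>0$, $x(\theta,k)<q$ if and only if $\max A(q,k)<\theta$.
\item The function $x$ is continuous, at most $e_T$, nonincreasing in $\theta$ and nondecreasing in $k$. It does not fall if $p_T$ rises. The function $x(\cdot,0)$ does not fall if $G_T$ is multiplied by a positive nondecreasing function.
\item Suppose $f^T/F^T$ is nonincreasing and $C_{q\theta}$ is nondecreasing in $\theta$. For $\theta>\ell(k)$, $x(\theta,k)$ then solves $\sigma_T(q,\theta)=(G_T(\theta)-k)/g_T(\theta)$, and is zero if there is no solution.
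\end{enumerate}
\end{lemma}

\paragraph{The multiplier.} Under the auxiliary schedules, the gain to type $t$ from disclosing his status is
\[
\Delta_k(t)=\int_t^1d(s,k)\,ds,\qquad\text{where}\quad d(s,k)=C_\theta(x(s,k),s)-C_\theta(y(s,k),s).
\]
Let $b(k)$ be the largest minimizer of $\Delta_k$ on $[0,1]$, and define
\begin{equation}\label{eq:formula}
\begin{gathered}
\Xi(\theta)=\operatorname{Leb}\{k\in[0,a_T]:b(k)<\theta\},\\
X(\theta)=x(\theta,\Xi(\theta)),\qquad Y(\theta)=y(\theta,\Xi(\theta)).
\end{gathered}
\end{equation}
These objects are computed from the primitives by one-dimensional operations, with no fixed point to find. We also need the smallest $k$ at which the trait schedule catches up with the non-trait schedule:
\[
\gamma(\theta)=\min\{k\ge0:x(\theta,k)\ge y(\theta,k)\}.
\]

\begin{lemma}\label{lem:xi}
\begin{enumerate}
\item The function $\gamma$ is continuous on $(0,1)$. The function $b$ is nondecreasing, with $b\ge\ell$. If $0<b(k)<1$, then $\Xi(b(k))=k$ and $X(b(k))=Y(b(k))$.
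\item The function $\Xi$ is continuous and nondecreasing on $[0,1]$, and $\Xi<G_T$ on $(0,1)$.
\item The function $\Delta(\theta)=\int_\theta^1d(s,\Xi(s))\,ds$ is nonnegative, and $\Delta(b(k))=0$ for every $k$.
\end{enumerate}
\end{lemma}

Let $K$ be the set of types in $(0,1)$ that have no neighborhood on which $\Xi$ is constant.

\begin{thm}\label{thm:main}
Let Assumption~\ref{as:curv} hold, and let $F^T$, $F^N$ and $\tau$ be as in Section~\ref{sec:model}.
\begin{enumerate}
\item If $Y$ is nonincreasing, the menu with
\[
q^T=X,\qquad q^N=Y,\qquad U^T(1)=U^N(1)=0
\]
is optimal, and every optimal menu coincides with it on $(0,1)$.
\item In that case both groups receive the same contract at each type in $K$, and its quantity solves \eqref{eq:pool} if it is positive. On each interval disjoint from $K$, the quantities are $x(\cdot,k)$ and $y(\cdot,k)$ for a single constant $k$.
\item Suppose $C_{q\theta}$ is nondecreasing in $\theta$ and
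\begin{equation}\label{eq:reg}
\frac{f^N(\theta)}{F^N(\theta)+\pi_T/\pi_N}\quad\text{is nonincreasing.}
\end{equation}
Then $Y$ is nonincreasing for every $F^T$ and every $\tau$.
\end{enumerate}
\end{thm}

The hypothesis of part 1 is exactly what the formula needs, since a nonmonotone $Y$ is infeasible. No corresponding hypothesis is needed for $X$. Condition \eqref{eq:reg} holds for every nonincreasing density. It also holds, once the trait group is small enough, for every positive $C^1$ density on $[0,1]$ with $(f^N)'F^N<(f^N)^2$.

Part 2 describes a kind of region that is absent from Huang's solution. On an interval where $\Xi$ is a positive constant, the groups are in general separated but do not follow the separating equations. Trait output is raised and non-trait output is lowered, in order to secure disclosure by \emph{cheaper} types. The next two results say when such intervals do not arise.

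\begin{defn}
A menu has \emph{cutoff form} if, for some $\theta^*\in[0,1]$, it has $q^T=x(\cdot,0)\ge y(\cdot,0)=q^N$ on $(0,\theta^*)$ and $q^T=q^N$ on $(\theta^*,1)$.
\end{defn}

\begin{coro}\label{cor:test}
Let Assumption~\ref{as:curv} hold and let $Y$ be nonincreasing. If $\gamma$ is nondecreasing, the optimal menu has cutoff form. The converse holds if $Y>0$ on $(0,1)$.
\end{coro}

\begin{coro}\label{cor:huang}
Let Assumption~\ref{as:curv} hold, let $C_{q\theta}$ be nondecreasing in $\theta$, and let $f^T/F^T$ and $f^N/F^N$ be nonincreasing.
\begin{enumerate}
\item Under MLRP, $Y$ is nonincreasing and $\Xi=0$.
\item Under reverse MLRP, suppose also that $D$ is nondecreasing, that $(g_T+g_N)/(G_T+G_N)$ is nonincreasing, and that $C_{q\theta}$ is nonincreasing in $q$. Then $Y$ is nonincreasing and the optimal menu has cutoff form. Above the cutoff, positive quantities solve \eqref{eq:pool}.
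\end{enumerate}
\end{coro}

Huang imposes these two conditions on $C_{q\theta}$ in an appendix devoted to MLRP, but not in his main theorem. Some such condition is needed.

\begin{exmp}\label{ex:counter}
Let $C=(\frac12+\theta)(q+\frac12q^2)$, $P=3$, $F^N=\theta$ and $F^T=(\theta+\sqrt\theta)/2$. Reverse MLRP holds. Every positive combination of $F^T$ and $F^N$ is concave, so it has a monotone reverse hazard rate. The function $D=\theta/(1+2\sqrt\theta)$ is increasing. Huang's hypotheses therefore hold, as do those of Theorem~\ref{thm:main}(3). The separating equations give the positive quantities
\[
x(\theta,0)=\frac{p_T}{\frac12+2\theta+D(\theta)}-1,\qquad y(\theta,0)=\frac{P}{\frac12+2\theta}-1 .
\]
Hence $x(\theta,0)-y(\theta,0)$ has the sign of $\frac{\tau}{1-\tau}-r(\theta)$, where $r=D/(\frac12+2\theta)$. We have $r(1)=\frac2{15}$ and $r'(1)/r(1)=1-\frac13-\frac45<0$. At $\tau=\frac2{17}$, therefore, $\Delta_0(t)<0$ for some $t$ close to $1$.

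Now take $\tau$ slightly above $\frac2{17}$. By continuity $\Delta_0(t)$ is still negative, so the separating menu with $U^T(1)=0$ is infeasible. This rules out $\theta^*=1$. But near $\theta=1$ the optimal menu has $X\ge x(\cdot,0)>y(\cdot,0)\ge Y$, which rules out every $\theta^*<1$. The second part of Huang's theorem thus fails. His proof checks that $D\,C_{q\theta}$ is monotone in $\theta$ at a fixed quantity, whereas the quantity varies with $\theta$.
\end{exmp}

The formula also gives a comparative static.

\begin{prop}\label{prop:tax}
Let $\tau<\tau'$, and suppose that at both credits Assumption~\ref{as:curv} holds and $Y$ is nonincreasing. Then every non-trait type in $(0,1)$ has weakly higher output and rent under $\tau'$. The rent of a trait type is weakly higher if $U^T=U^N$ at that type under $\tau$.
\end{prop}

\subsection{Many Groups}

Now let the groups form a finite partially ordered set. A member of group $j$ can take any contract of a group $i\preceq j$, so the last constraint in Lemma~\ref{lem:ic} becomes $U^j\ge U^i$ for all $i\preceq j$. For example, a group may be a set of certificates, ordered by inclusion. Shares, densities and costs are as in Section~\ref{sec:model}, and the credits $\tau_j\in[0,1)$ satisfy $\tau_i\le\tau_j$ whenever $i\preceq j$. A set $S$ of groups is an \emph{upper set} if $i\in S$ and $i\preceq j$ imply $j\in S$. A menu is \emph{group-blind} if its contracts do not depend on $j$.

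\begin{thm}\label{thm:many}
\begin{enumerate}
\item An optimal menu exists. In every optimal menu, $U^j(1)=0$ and $q^j\le e_j$ almost everywhere, for all $j$.
\item Suppose Assumption~\ref{as:curv} holds and $F^j/F^i$ is nondecreasing whenever $i\preceq j$. Then it is optimal to offer each group the menu that would be optimal if groups were observed.
\item Suppose all credits are equal. If
\begin{equation}\label{eq:sm}
\Pr(j\in S\mid\theta)\ \text{is nonincreasing in $\theta$ for every upper set $S$,}
\end{equation}
then some optimal menu is group-blind. Conversely, \eqref{eq:sm} holds if some optimal menu is group-blind with a quantity schedule that is $C^1$, positive and has negative derivative on $(0,1)$.
\end{enumerate}
\end{thm}

Parts 1 and 3 do not use Assumption~\ref{as:curv}, and all three parts allow bunching in every group. With two groups, the ordering in part 2 is weaker than MLRP, and \eqref{eq:sm} is reverse MLRP.

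\section{Optimal Contract under the Quadratic Cost}\label{sec:quad}

Return to two groups and let $C=\frac12q^2+\theta q$. Theorem~\ref{thm:main} then applies to every $F^T$ under \eqref{eq:reg}. When there is no bunching or exclusion, it reduces to a max--min formula.

\begin{coro}\label{cor:quad}
Suppose \eqref{eq:reg} holds and $f^T/F^T$ is nonincreasing. Suppose $P$ is at least $\theta+F^T/f^T$ and at least $\theta+(F^N+\pi_T/\pi_N)/f^N$ on $(0,1)$. Then the optimal quantities are
\[
q^T=p_T-\theta-\frac{G_T-\Xi}{g_T},\qquad q^N=P-\theta-\frac{G_N+\Xi}{g_N},
\]
where, for $\theta\in(0,1]$,
\begin{equation}\label{eq:maxmin}
\Xi(\theta)=\left[\ \sup_{0<s<\theta}\ \min_{\theta\le t\le1}\ \frac{\int_s^t(D-\delta)}{\int_s^t(1/g_T+1/g_N)}\right]^+ .
\end{equation}
\end{coro}

\begin{exmp}\label{ex:harm}
Let $F^T=\sqrt\theta$, $f^N=\frac32-\theta$, $\pi_T=\frac1{20}$ and $P=4$. Corollary~\ref{cor:quad} applies, and $D=3\theta(1-\theta)/(3-2\theta)$. Let $\delta^*>0$ be the maximum over $s$ of the average of $D$ on $[s,1]$. Since $D$ is decreasing on $[\frac23,1]$, the maximum is attained at some $s^*\le\frac23$.

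Choose the credit so that $\delta=\delta^*$, which gives $\tau\approx0.07$. Taking $t=1$ in \eqref{eq:maxmin} shows that $\Xi=0$. Hence $q^T(\theta)\to1+\delta^*$ as $\theta\to1$.

Without the credit, $1/g_T=40\sqrt\theta$ and $1/g_N\le40/19$. By Jensen's inequality, the average of $\sqrt\theta$ on $[s^*,1]$ is at most $\sqrt{5/6}$. So \eqref{eq:maxmin} gives
\[
\lim_{\theta\to1}q^T(\theta)=1+40\,\Xi(1)\ge1+\frac{\delta^*}{\sqrt{5/6}+1/19}>1+\delta^* .
\]
In both cases $U^T(\theta)=\int_\theta^1q^T$. The credit therefore strictly lowers the output and the rent of all trait types in an interval ending at $1$.
\end{exmp}

\section{Policy Implication}\label{sec:policy}

\citet{huang} argues that the option to conceal one's status prevents the credit from hurting trait agents. Under reverse MLRP and the hypotheses of Proposition~\ref{prop:tax}, introducing a credit indeed hurts nobody. The menu without a credit is group-blind by Theorem~\ref{thm:many}, so the proposition covers every type.

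Example~\ref{ex:harm} shows that this protection does not extend to unordered distributions. Without a credit, the principal raises the output and rent of costly trait agents in order to make cheaper ones disclose. The credit gives her a different reason to treat the cheaper agents well, so she withdraws that distortion. The withdrawal can outweigh the direct effect of the credit on the costliest trait agents. She also withdraws the matching downward distortion from the non-trait menu. This is why the gain in Proposition~\ref{prop:tax} goes to the agents who are not subsidized.

\section{Conclusion}\label{sec:conc}

Under a curvature condition on the cost, the optimal menu can be constructed without ranking the two cost distributions, provided the resulting non-trait schedule is monotone. Two problems remain open. We give no formula when that schedule is not monotone, although Theorem~\ref{thm:many} still applies there. With more than two groups, we identify the optimal menu only under the conditions in parts 2 and 3 of that theorem.

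\begin{appendices}
\section{Omitted Proofs}\label{app}

\subsection{Proofs of Section \ref{sec:optimal}}

Write $m(q,t)=p_T-C_q(q,t)$, which is strictly decreasing in both arguments.

\subsubsection*{Proof of Lemma \ref{lem:x}}
\begin{proof}
By Berge's theorem, $A$ is upper hemicontinuous. If $m(q,\ell(k))\le0$ or $k=a_T$, then $A(q,k)=\{\ell(k)\}$. Otherwise the maximum of $R$ is positive, so every maximizer $t$ has $t>\ell(k)$ and $m(q,t)>0$.

(1) Suppose $t\in A(q,k)$ and $s\in A(q,k')$ with $s<t$. Both types are admissible in both problems, and
\[
R(q,t,k')-R(q,s,k')=R(q,t,k)-R(q,s,k)+(k'-k)\big[m(q,s)-m(q,t)\big]>0 .
\]
This contradicts the optimality of $s$.

(2) We first show that
\begin{equation}\label{eq:ord}
q<q'\quad\Longrightarrow\quad\max A(q',k)\le\min A(q,k).
\end{equation}
Suppose $s\in A(q,k)$ and $t\in A(q',k)$ with $s<t$. Then $m(q,t)>m(q',t)>0$, and so $s>\ell(k)$. By Assumption~\ref{as:curv}, the ratio
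\[
\frac{m(q,t)}{m(q,s)}=\exp\Big(-\int_s^t\frac{d\theta}{\sigma_T(q,\theta)}\Big)
\]
is strictly larger at $q$ than at $q'$. Hence $R(q,t,k)/R(q,s,k)>R(q',t,k)/R(q',s,k)\ge1$, a contradiction.

If $q<x(\theta,k)$, then \eqref{eq:ord} gives $\min A(q',k)\ge\theta$ for all $q'\in[q,x(\theta,k))$. Suppose $\min A(q,k)=\theta$. Then $\theta\in A(q',k)$ for all these $q'$, and each satisfies the first-order condition $\sigma_T(q',\theta)=(G_T(\theta)-k)/g_T(\theta)>0$. This contradicts Assumption~\ref{as:curv}, so $\min A(q,k)>\theta$. Conversely, the inequality $\min A(q,k)>\theta$ persists for slightly larger $q$, and so implies $x(\theta,k)>q$.

If $q>x(\theta,k)$, then $\max A(q,k)<\theta$ by definition. Conversely, if $q>0$, this inequality persists for some $q'<q$, and \eqref{eq:ord} gives $x(\theta,k)\le q'$.

(3) A maximizer $t\ge\theta>\ell(k)$ has $m(q,t)>0$, so $x\le e_T$. Monotonicity in $\theta$ and $k$ now follows from \eqref{eq:x} and part 1.

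On the region $\theta>\ell(k)$, part 2 and upper hemicontinuity show that the sets $\{x>q\}$ and $\{x<q\}$ are open, so $x$ is continuous there. It remains to consider a point with $\theta=\ell(k)$. The bound $x\le e_T$ gives upper semicontinuity. If $q<e_T(\theta)$, then $\min A(q,k)>\theta$. Both inequalities persist at nearby points, where they give $x>q$. This is lower semicontinuity.

Finally, let $t\in A(q,k)$ with $t>\ell(k)$. Each of the two changes in the statement multiplies $R(q,\cdot,k)$ on $(\ell(k),t]$ by a positive nondecreasing factor. Since $R$ is positive there and largest at $t$, the new problem has a maximizer that is at least $t$. Also, $e_T$ is nondecreasing in $p_T$.

(4) For $t>\ell(k)$ we have $R_t=g_TC_{q\theta}\,[\sigma_T-(G_T-k)/g_T]$. The ratio $(G_T-k)/g_T=(1-k/G_T)F^T/f^T$ is positive and nondecreasing, and $\sigma_T$ is strictly decreasing in $t$ where it is positive. So if the bracket is nonnegative at some type, it is positive at all earlier types. Hence $\min A(q,k)>\theta$ exactly when the bracket is positive at $\theta$. Now apply part 2.
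\end{proof}

\subsubsection*{Proof of Lemma \ref{lem:xi}}
\begin{proof}
The function $d$ is bounded, continuous and nondecreasing in $k$, and it has the sign of $x-y$.

(1) At $k=G_T(\theta)$ we have $x=e_T\ge y$, with strict inequality unless $e_T(\theta)=0$. In that exceptional case $\gamma(\theta)=0$. Thus $\gamma$ is well defined and $\gamma<G_T$. By \eqref{eq:y}, $x(\theta,k)\ge y(\theta,k)$ if and only if
\[
k+G_N(\theta)-g_N(\theta)\,\sigma_N(x(\theta,k),\theta)^+\ge0 .
\]
The left side is continuous and is strictly increasing in $k$, so $\gamma$ is continuous.

If $k'>k$ and $t<b(k)$, then $\int_t^{b(k)}d(s,k')\,ds\ge\int_t^{b(k)}d(s,k)\,ds\ge0$. Hence $b(k')\ge b(k)$. Since $d(\cdot,k)\ge0$ below $\ell(k)$, we have $b(k)\ge\ell(k)$. In particular, $b(a_T)=1$.

Let $0<b(k)<1$. The first-order condition gives $d(b(k),k)=0$, so $\gamma(b(k))\le k$. Since $b(k)$ is the largest minimizer, $d(s,k)<0$ along some sequence $s\downarrow b(k)$. Along it $\gamma(s)>k$. By continuity,
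\begin{equation}\label{eq:gb}
\gamma(b(k))=k .
\end{equation}
So $b$ takes each value in $(0,1)$ at most once. Therefore $\Xi(b(k))=k$, and $d(b(k),k)=0$ means that $X=Y$ at $b(k)$.

(2) Since $b(k)>0$ for $k>0$, the function $b$ takes each value in $[0,1)$ at most once. So $\Xi$ is continuous, and it is clearly nondecreasing. Let $\theta\in(0,1)$ with $\Xi(\theta)>0$. As $k\uparrow\Xi(\theta)$, $b(k)$ increases to some $s\in(0,\theta]$. By \eqref{eq:gb}, $\Xi(\theta)=\gamma(s)<G_T(s)\le G_T(\theta)$.

(3) Take a partition $0=k_0<\dots<k_n=a_T$ and put $b_i=b(k_i)$. For $i\ge1$, set $\Xi^-=k_{i-1}$ and $\Xi^+=k_i$ on $(b_{i-1},b_i]$. Set both equal to zero on $(0,b_0]$. Then $\Xi^-\le\Xi\le\Xi^+$. By the definition of $b_i$,
\[
\int_\theta^{b_i}d(s,k_i)\,ds\ge0\quad(\theta\le b_i),\qquad\int_{b_{i-1}}^{b_i}d(s,k_{i-1})\,ds\le0 .
\]
Summing gives $\int_\theta^1d(s,\Xi^+(s))\,ds\ge0$ for all $\theta$, and $\int_{b_i}^1d(s,\Xi^-(s))\,ds\le0$ for all $i$. Let the mesh tend to zero while keeping a given $k$ in the partition. Dominated convergence gives $\Delta\ge0$ and $\Delta(b(k))\le0$.
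\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
In Steps 1--6, suppose that $Y$ is nonincreasing.

\medskip\noindent\textbf{Step 1: Feasibility.}
The functions $X$ and $Y$ are bounded and continuous on $(0,1)$. Each point of $K$ is a limit of points $b(k)\in(0,1)$, so $X=Y$ and $\Delta=0$ on $K$. In particular, $X$ is nonincreasing on $K$, which is closed in $(0,1)$. On each complementary interval $\Xi$ is constant, so $X$ is nonincreasing there by Lemma~\ref{lem:x}(3).

Take $\theta<\theta'$. If $[\theta,\theta']$ misses $K$, then $X(\theta)\ge X(\theta')$. Otherwise, comparing through the first and last points of $K\cap[\theta,\theta']$ gives the same inequality. Extend $X$ and $Y$ to $[0,1]$ by their limits. The proposed menu has $U^T-U^N=\Delta\ge0$, so it is feasible by Lemma~\ref{lem:ic}.

\medskip\noindent\textbf{Step 2: An upper bound.}
For any feasible menu, put
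\[
B=\int_0^{a_T}\big[U^T(b(k))-U^N(b(k))\big]dk\ge0 .
\]
For the proposed menu, $B=0$ by Lemma~\ref{lem:xi}(3). The envelope formula and Fubini's theorem give
\begin{equation}\label{eq:lag}
\Pi+B=L_T(q^T)+L_N(q^N)-(a_T+a_N)U^N(1),
\end{equation}
where
\begin{align*}
L_T(q)&=\int_0^1\big[g_T\,(p_Tq-C)-(G_T-\Xi)\,C_\theta\big]d\theta,\\
L_N(q)&=\int_0^1\big[g_N\,(Pq-C)-(G_N+\Xi)\,C_\theta\big]d\theta .
\end{align*}
Here $C$ and $C_\theta$ are evaluated at $(q(\theta),\theta)$. The terms in $U^T(1)$ cancel.

\medskip\noindent\textbf{Step 3: The non-trait schedule.}
The derivative in $q$ of the integrand of $L_N$ is $g_NC_{q\theta}[\sigma_N-(G_N+\Xi)/g_N]$. It is positive below $Y(\theta)$ and negative above it. So $Y$ maximizes $L_N$, uniquely up to null sets.

\medskip\noindent\textbf{Step 4: The trait schedule.}
For a nonincreasing $q^T$, let $s(q)=\sup\{\theta\in(0,1):q^T(\theta)>q\}$. Since $C(0,\theta)=0$, Fubini's theorem gives
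\begin{equation}\label{eq:units}
L_T(q^T)=\int_0^\infty\Phi_q(s(q))\,dq,\qquad\Phi_q(t)=\int_0^t\big[g_T\,m-(G_T-\Xi)C_{q\theta}\big]d\theta .
\end{equation}
Fix a $q>0$ other than the countably many values that $X$ takes on a nondegenerate interval. Let $s^*$ be $s(q)$ for the schedule $X$. Then $X>q$ on $(0,s^*)$ and $X<q$ on $(s^*,1)$. We show that $s^*$ is the unique maximizer of $\Phi_q$. Put $k^*=\Xi(s^*)$ and abbreviate $m(q,t)$ to $m(t)$.

Since $\Xi<G_T$ on $(0,1)$, Lemma~\ref{lem:x}(2) applies at every $(\theta,\Xi(\theta))$. Together with Lemma~\ref{lem:x}(1), it gives
\begin{align*}
\min A(q,k^*)&\ge\min A(q,\Xi(\theta))>\theta&&\text{for }\theta\in(0,s^*),\\
\max A(q,k^*)&\le\max A(q,\Xi(\theta))<\theta&&\text{for }\theta\in(s^*,1).
\end{align*}
Hence $A(q,k^*)=\{s^*\}$.

By the definition of $\Xi$, we have $\int_0^t\Xi\,C_{q\theta}\,d\theta=\int_0^{\Xi(t)}[m(b(k))-m(t)]\,dk$. Therefore
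\begin{equation}\label{eq:phi}
\Phi_q(t)=R(q,t,\Xi(t))+\int_0^{\Xi(t)}m(b(k))\,dk\le\Gamma(\Xi(t)),
\end{equation}
where
\[
\Gamma(k)=H(k)+\int_0^km(b(k'))\,dk',\qquad H(k)=\max_{t\in[\ell(k),1]}R(q,t,k).
\]
Equality holds in \eqref{eq:phi} exactly when $t\in A(q,\Xi(t))$.

We can also write $H(k)=\max_{t\in[0,1]}m(t)^+[G_T(t)-k]$, and every $s\in A(q,k)$ attains this maximum. Thus $H$ is convex and Lipschitz. For almost every $k$ and any $s\in A(q,k)$,
\[
\Gamma'(k)=m(b(k))-m(s)^+ .
\]
Let $0<k<\Xi(1)$, so that $0<b(k)<1$ and $\Xi(b(k))=k$.
\begin{itemize}
\item If $k<k^*$, then $b(k)<s^*$ and $x(b(k),k)>q$. So $s>b(k)>\ell(k)$. This gives $m(b(k))>m(s)>0$, and $\Gamma'(k)>0$.
\item If $k>k^*$, then $b(k)>s^*$ and $x(b(k),k)<q$. So $s<b(k)$, and $\Gamma'(k)<0$.
\end{itemize}
Hence $k^*$ is the unique maximizer of $\Gamma$ on $[0,\Xi(1)]$, and
\[
\Phi_q(t)\le\Gamma(\Xi(t))\le\Gamma(k^*)=\Phi_q(s^*).
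\]
Equality throughout requires $\Xi(t)=k^*$ and $t\in A(q,k^*)$, that is, $t=s^*$. By \eqref{eq:units}, $X$ maximizes $L_T$ among nonincreasing schedules, uniquely up to null sets.

\medskip\noindent\textbf{Step 5: Optimality and uniqueness.}
By \eqref{eq:lag}, every feasible menu has $\Pi\le L_T(X)+L_N(Y)$, and the proposed menu attains this bound. Equality requires $U^N(1)=0$, $B=0$, and $(q^T,q^N)=(X,Y)$ almost everywhere. Then $B=a_TU^T(1)$, so $U^T(1)=0$. A monotone function that agrees almost everywhere with a continuous function agrees with it on $(0,1)$. This proves part 1.

\medskip\noindent\textbf{Step 6: The pooling set.}
Step 1 shows that quantities and rents agree on $K$. Let $\theta\in K$, $q=X(\theta)>0$ and $k=\Xi(\theta)$. We claim that $\theta\in A(q,k)$.

If not, Lemma~\ref{lem:x}(2) gives $\min A(q,k)<\theta<\max A(q,k)$. Suppose $\Xi(\theta')>k$ for some $\theta'\in(\theta,\max A(q,k))$. Then Lemma~\ref{lem:x}(1)--(2) give $X(\theta')>q$, contradicting monotonicity. In the same way, $\Xi(\theta')<k$ for some $\theta'\in(\min A(q,k),\theta)$ would give $X(\theta')<q$. So $\Xi$ is constant near $\theta$, which contradicts $\theta\in K$.

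The claim yields the first-order condition $g_T(p_T-C_q)=(G_T-k)C_{q\theta}$. By \eqref{eq:y}, $g_N(P-C_q)=(G_N+k)C_{q\theta}$. Their sum is \eqref{eq:pool}. The last assertion of part 2 follows from the definition of $K$.

\medskip\noindent\textbf{Step 7: The primitive condition.}
Since $\Xi$ is nondecreasing and at most $\pi_T$, under \eqref{eq:reg}
\[
\frac{G_N+\Xi}{g_N}=\Big(1-\frac{\pi_T-\Xi}{G_N+\pi_T}\Big)\cdot\frac{F^N+\pi_T/\pi_N}{f^N}
\]
is a product of positive nondecreasing functions. If $C_{q\theta}$ is nondecreasing in $\theta$, then $\sigma_N$ is strictly decreasing in both arguments where it is positive. By \eqref{eq:y}, $Y$ is nonincreasing. This proves part 3.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:test}}
\begin{proof}
If $\gamma$ is nondecreasing, apply Lemma~\ref{lem:tech} below with $\zeta=\gamma$, and take $\theta^*=\sup\{\theta:\gamma(\theta)=0\}$.

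Conversely, suppose the optimal menu has cutoff form and $Y>0$. Recall that $y$ is strictly decreasing in $k$ where it is positive. Below $\theta^*$ this gives $\Xi=0$, and $\gamma=0$ there too. Above $\theta^*$, every $k<\Xi(\theta)$ has $y(\theta,k)>Y(\theta)=X(\theta)\ge x(\theta,k)$, so $\gamma=\Xi$. By continuity $\gamma=\Xi$ on $(0,1)$, and $\gamma$ is nondecreasing.
\end{proof}

\subsubsection*{Proof of Corollary \ref{cor:huang}}
\begin{proof}
Lemma~\ref{lem:x}(4) applies, and $y(\cdot,0)$ is nonincreasing as in Step 7.

(1) MLRP gives $F^T/f^T\le F^N/f^N$. Since $\sigma_T\ge\sigma_N$, we have $x(\cdot,0)\ge y(\cdot,0)$. Thus $b\equiv1$, $\Xi=0$ and $Y=y(\cdot,0)$.

(2) Put $g=g_T+g_N$, $G=G_T+G_N$, $\rho=g_T/g$ and $h=g_Tg_N/g$. Under reverse MLRP, $\rho$ is nonincreasing. Hence
\[
hD=G_T-\rho G=\int_0^\theta[\rho(s)-\rho(\theta)]\,g(s)\,ds
\]
is nonnegative and nondecreasing.

Equation \eqref{eq:pool} reads $\bar\sigma(q,\theta)=G/g$, where $\bar\sigma=(P+\rho\delta-C_q)/C_{q\theta}$. Let $q_p$ be its solution, or zero if there is none. Where it is positive, $\bar\sigma$ is strictly decreasing in both arguments. So $q_p$ is continuous and nonincreasing, and $c(\theta)=C_{q\theta}(q_p(\theta),\theta)$ is nondecreasing.

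Let $z=hD-h\delta/c$, which is less than $G_T$. Its positive part $\zeta$ vanishes where $D=0$ and equals $hD\,(1-\delta/(Dc))^+$ elsewhere. So $\zeta$ is continuous and nondecreasing. Substitution gives
\[
\sigma_T(q_p,\theta)-\frac{G_T-z}{g_T}=\sigma_N(q_p,\theta)-\frac{G_N+z}{g_N}=\bar\sigma(q_p,\theta)-\frac Gg .
\]
The right side is nonpositive, and it is zero if $q_p>0$. Therefore $x(\theta,z)=y(\theta,z)=q_p$ where $z>0$, and $x(\theta,0)\ge q_p\ge y(\theta,0)$ where $z\le0$.

By Lemma~\ref{lem:tech}, $(X,Y)$ equals $(x(\cdot,0),y(\cdot,0))$ on the initial interval where $\zeta=0$, and $(q_p,q_p)$ afterwards. Since $Y$ is continuous, it is nonincreasing, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsubsection*{Proof of Proposition \ref{prop:tax}}
\begin{proof}
The function $y$ does not depend on $\tau$. The function $x$ depends on $(\tau,k)$ only through $p_T$ and $k/a_T$. It is nondecreasing in both by Lemma~\ref{lem:x}(3), and both rise with $\tau$. So for each $k$ in the smaller range $[0,\pi_T(1-\tau')]$, the function $d(\cdot,k)$ is weakly higher under $\tau'$. As in the proof of Lemma~\ref{lem:xi}(1), $b(k)$ is then weakly higher. Thus $\Xi$ is weakly lower, and $Y$ and $U^N$ are weakly higher. The last assertion follows because $U^T\ge U^N$ under $\tau'$.
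\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:many}}
\begin{proof}
\textbf{Part 1.} Given a feasible menu, define
\begin{align*}
W_j(q)&=\min_{\theta'}\big[U^j(\theta')+C(q,\theta')\big],\qquad M_j(q)=\int_0^q\min\{p_j,C_q(s,1)\}\,ds,\\
\hat W_j(q)&=\min\Big\{M_j(q),\ \min_{z\le q}\big[W_j(z)+M_j(q)-M_j(z)\big]\Big\}.
\end{align*}
Let each agent in group $j$ choose any $q\geq0$ at the wage $\hat W_j(q)$. We have $\hat W_j(0)=0$. If $i\preceq j$, then $W_i\le W_j$ and $p_i\le p_j$, so $\hat W_i\le\hat W_j$. Optimal choices therefore form a feasible menu. Since $\hat W_j\le W_j$ and $\hat W_j\le C(\cdot,1)$, its rents satisfy $\hat U^j\le U^j$ and $\hat U^j(1)=0$.

Fix $(\theta,j)$, and put $e=e_j(\theta)$ and $q_0=\min\{q^j(\theta),e\}$. We claim that $\hat u=\hat W_j-C(\cdot,\theta)$ has a maximizer in $[q_0,e]$. Since $\hat W_j(q)-p_jq$ is nonincreasing, $\hat u$ is nonincreasing on $[e,\infty)$. It remains to show that $\hat u$ is nondecreasing on $[0,q_0]$.

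For $z\le q^j(\theta)$ and $\theta'<\theta$, incentive compatibility and single crossing give $U^j(\theta')+C(z,\theta')\ge U^j(\theta)+C(z,\theta)$. So the minimum defining $W_j(z)$ can be restricted to $\theta'\ge\theta$. It follows that $u=W_j-C(\cdot,\theta)$ is nondecreasing on $[0,q_0]$. So is $\mu=M_j-C(\cdot,\theta)$. For $s<s'\le q_0$,
\[
\hat u(s')=\min\Big\{\mu(s'),\ \min_{z\le s'}\big[u(z)+\mu(s')-\mu(z)\big]\Big\}.
\]
The first term and the terms with $z\le s$ are at least the corresponding terms of $\hat u(s)$. A term with $z>s$ is at least $u(z)\ge u(s)\ge\hat u(s)$. This proves the claim.

Assign each agent such a maximizer. The surplus $p_jq-C(q,\theta)$ weakly rises and the rent weakly falls, so the profit on every type weakly rises. The gain is strict where $q^j>e_j$. If $U^j(1)>0$, it is also strict near $\theta=1$. This proves the stated properties of optimal menus.

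It also yields a maximizing sequence with $q^j\le e_j$ and $U^j(1)=0$. By Helly's theorem, the quantities converge pointwise along a subsequence. By dominated convergence, the limit is feasible and optimal.

\medskip\noindent\textbf{Part 2.} Let $x_j$ be the schedule \eqref{eq:x} with $k=0$, computed from $(p_j,G_j)$. As in \eqref{eq:units}, a nonincreasing schedule with $U^j(1)=0$ earns
\[
\int_0^\infty\big[p_j-C_q(q,s(q))\big]G_j(s(q))\,dq
\]
from group $j$. For $x_j$, Lemma~\ref{lem:x}(2) gives $s(q)=\min A(q,0)$, which maximizes the integrand. So $x_j$ is optimal when groups are observed. If $i\preceq j$, Lemma~\ref{lem:x}(3) gives $x_j\ge x_i$, and hence $U^j\ge U^i$. These menus are therefore jointly feasible.

\medskip\noindent\textbf{Part 3, sufficiency.} Let $p$ and $e$ be the common effective price and efficient quantity. Take a feasible menu and put $v_j=pq^j-w^j$. Let $\theta_i=i/n$ and $I_i=(\theta_{i-1},\theta_i]$.

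We use the following theorem of \citet{strassen}. If two laws on a finite partially ordered set satisfy $\nu(S)\ge\nu'(S)$ for all upper sets $S$, they have a coupling with $J\succeq J'$. By \eqref{eq:sm}, repeated application gives random groups $J_1\succeq\dots\succeq J_n$, where $J_i$ has the law of the group conditional on $\theta\in I_i$.

Fix a realization. Let $(w_i,q_i)$ be the contract of $(\theta_i,J_i)$, and put $u_i(\theta)=w_i-C(q_i,\theta)$ and $u_{n+1}=0$. Feasibility gives $u_i(\theta_i)\ge u_l(\theta_i)$ for $l>i$. Starting from $(\hat w_{n+1},\hat q_{n+1})=(0,0)$, define new contracts backwards by
\[
\hat q_i=\max\big\{\hat q_{i+1},\min\{q_i,e(\theta_i)\}\big\},\qquad\hat u_i(\theta_i)=\hat u_{i+1}(\theta_i),
\]
where $\hat u_i(\theta)=\hat w_i-C(\hat q_i,\theta)$.

We show by backward induction that $\hat u_i(\theta)\le\max_{l\ge i}u_l(\theta)$ for $\theta\le\theta_i$. The inequality for $i+1$ gives $\hat u_i(\theta_i)\le u_i(\theta_i)$. If $\hat q_i=\hat q_{i+1}$, the two new contracts coincide and the inequality is inherited. Otherwise $\hat q_i\le q_i$, and single crossing gives $\hat u_i(\theta)\le u_i(\theta)$ for $\theta\le\theta_i$.

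Since $\min\{q_i,e(\theta_i)\}\le\hat q_i\le e(\theta_i)$, the new contract gives type $\theta_i$ weakly more surplus and weakly less rent. Hence $p\hat q_i-\hat w_i\ge v_{J_i}(\theta_i)$. By single crossing, every type in $I_i$ weakly prefers the $i$th new contract to the others and to leaving. So the new contracts form a feasible group-blind menu.

Averaging over realizations, the best group-blind profit is at least
\[
(1-\tau)\sum_{i,j}\Pr(\theta\in I_i,\ \text{group }j)\,v_j(\theta_i),
\]
where $\tau$ is the common credit. Each $v_j$ is bounded and is continuous outside a countable set. So this sum tends to the profit of the original menu as $n\to\infty$. A best group-blind menu exists by part 1 applied to a single group, and it is therefore optimal.

\medskip\noindent\textbf{Part 3, necessity.} Let $q$ and $U$ be the quantity and rent in the given menu, and put $\sigma=(p-C_q)/C_{q\theta}$ along $q$. Take a smooth $\eta$ with $\eta(1)=0$ whose derivative has compact support in $(0,1)$. Define $q_\varepsilon$ by
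\[
C_\theta(q_\varepsilon(\theta),\theta)=C_\theta(q(\theta),\theta)-\varepsilon\eta'(\theta).
\]
By the implicit function theorem, $q_\varepsilon$ is positive and decreasing for small $|\varepsilon|$. It generates the rent $U+\varepsilon\eta$. If it is given to a set $S$ of groups, the derivative of profit at $\varepsilon=0$ is $\int_0^1(G_S-g_S\sigma)\,\eta'\,d\theta$, where $G_S=\sum_{j\in S}G_j$ and $g_S=G_S'$.

If $S$ contains all groups, every such perturbation is feasible. Hence $\sigma=G/g$, where $G$ and $g$ are the totals. If $S$ is an upper set, the perturbation is feasible for $\eta\ge0$ and small $\varepsilon>0$. Put $\rho=g_S/g=\Pr(j\in S\mid\theta)$ and $\Lambda=G_S-\rho G$. Optimality gives $\int\Lambda\eta'\le0$ for all compactly supported $\eta\ge0$, so the continuous function $\Lambda$ is nondecreasing. Then $\rho=(G_S-\Lambda)/G$ has locally bounded variation, and $G\,d\rho=-d\Lambda\le0$. This is \eqref{eq:sm}.
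\end{proof}

\subsection{Proof of Section \ref{sec:quad}}

\subsubsection*{Proof of Corollary \ref{cor:quad}}
\begin{proof}
Theorem~\ref{thm:main}(3) applies. By Lemma~\ref{lem:x}(4) and the bound on $P$,
\[
x=p_T-\theta-\frac{(G_T-k)^+}{g_T},\qquad y=P-\theta-\frac{G_N+k}{g_N}.
\]
Since $\Xi<G_T$, this gives the stated quantities.

Put $\tilde d=k(1/g_T+1/g_N)-(D-\delta)$, and let $k>0$. Then $\tilde d=d$ above $\ell(k)$, and $\tilde d\ge d\ge0$ below it. So $b(k)$ is also the largest minimizer of $\int_t^1\tilde d$ over $t\in(0,1]$. Hence $b(k)<\theta$ if and only if some $s\in(0,\theta)$ satisfies $\int_s^t\tilde d<0$ for all $t\in[\theta,1]$. This says that $k$ is less than the supremum in \eqref{eq:maxmin}. That supremum is at most $a_T$, because $b(a_T)=1$. The formula now follows from \eqref{eq:formula}.
\end{proof}

\subsection{Technical Lemma}

\begin{lemma}\label{lem:tech}
Let Assumption~\ref{as:curv} hold, and let $\zeta:(0,1)\to[0,a_T]$ be continuous and nondecreasing. Suppose $d(\theta,\zeta(\theta))\ge0$ for all $\theta$, with equality where $\zeta>0$. Then $X(\theta)=x(\theta,\zeta(\theta))$ and $Y(\theta)=y(\theta,\zeta(\theta))$ on $(0,1)$.
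\end{lemma}
\begin{proof}
Write $d_\Xi=d(\cdot,\Xi(\cdot))$ and $d_\zeta=d(\cdot,\zeta(\cdot))$. By hypothesis, $\int\zeta d_\zeta=0$ and $\int\Xi d_\zeta\ge0$. By Lemma~\ref{lem:xi}(3), $\int\Xi d_\Xi=\int_0^{a_T}\Delta(b(k))\,dk=0$. Each set $\{\zeta>k\}$ is empty or an interval ending at $1$, so $\Delta\ge0$ gives $\int\zeta d_\Xi\ge0$. Therefore
\[
\int_0^1(\Xi-\zeta)(d_\Xi-d_\zeta)\,d\theta\le0 .
\]
The integrand is continuous and nonnegative, so $d_\Xi=d_\zeta$. Since $x$ and $-y$ are both nondecreasing in $k$ and $C_{q\theta}>0$, each takes the same value at $\Xi(\theta)$ as at $\zeta(\theta)$.
\end{proof}
\end{appendices}
\end{document}
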